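# A Sharp Dimension Threshold for Gaussian Approximation of Strongly Mixing Martingales over Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Yurinskii's coupling for martingales yields a central limit theorem over rectangles. Its error depends on the fluctuations of the quadratic variation, which are controlled in applications by strong mixing. For sign-valued data the bound requires the dimension to satisfy $d=o(\sqrt n)$. We determine how far this restriction can be relaxed by any method.

Consider $n$ martingale differences in $[-1,1]^d$, not necessarily stationary, with mixing coefficients $\alpha(r)\le Ar^{-b}$, whose sum has coordinate variances of order $n$. If $d=n^{(\kappa+o(1))\log_2n}$, the worst-case error over rectangles tends to zero when $\kappa<b/4$ and to one when $\kappa>b/4$. The same threshold governs the Gaussian multiplier bootstrap and the entrywise convergence of the quadratic variation.

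The main contribution is the lower bound. It is a non-stationary array, built from random linear codes, in which every coordinate is a simple random walk and the normalized covariance matrix is asymptotically the identity.

## 1 Introduction

Gaussian approximation over rectangles underlies simultaneous inference on many parameters. For sums of bounded independent vectors it remains valid when the dimension $d$ is exponential in a power of the sample size $n$ (Chernozhukov, Chetverikov and Kato, 2017). For a martingale $S$, one must also control the difference $\Omega$ between its predictable quadratic variation and its covariance matrix. See Belloni and Oliveira (2018), Wu, Le, Kuchibhotla and Rinaldo (2026), and Fang, Koike and Su (2026) for martingale approximations in various metrics.

Cattaneo, Masini and Underwood (2025) proved a Yurinskii coupling for martingales, and deduced a central limit theorem and a multiplier bootstrap (their Propositions A.1 and A.2). In their regression applications $\Omega$ is bounded through $\alpha$-mixing, and their Proposition 4.1 allows polynomially decaying coefficients. For increments in $\{-1,1\}^d$ their third-moment term is at least $nd$, so their rectangle bound vanishes only if $d=o(\sqrt n)$. It is natural to ask what dimension the combination of a martingale structure and polynomial mixing can actually support.

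We show that, for bounded increments and $\alpha(r)\le Ar^{-b}$, the critical dimension is
$$d=n^{(b/4)\log_2n}.$$
The result has three features.

1. The transition is complete: the worst-case error passes from a negative power of $n$ to $1-o(1)$. This holds for every $A,b>0$.
2. The counterexample has ideal marginals. Each coordinate is an i.i.d. sequence of signs, and $\operatorname{Var}[S]/n$ approaches the identity in operator norm.
3. Estimating the covariance does not help, since the multiplier bootstrap has the same threshold.

The nearest earlier result is due to Su and Sun (2026). For bounded increments with deterministic quadratic variation, they show that the exact range is $\log d=o(n^{1/3})$. For random quadratic variation, their Theorem 2.2 adds an error of order at most $(\mathbb E\|\Omega\|_{\max}\log^3(ed)/n)^{1/3}$. Under polynomial $\alpha$-mixing, scalar tail bounds are polynomial, so a union bound controls this term only in polynomial dimension.

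Chang, Chen and Wu (2024) reach exponential dimension without a martingale structure, but need $\alpha(r)$ to decay exponentially in a power of $r$. Chernozhukov, Chetverikov and Kato (2019) use $\beta$-mixing, which allows blocks to be replaced by independent copies. That condition is much more restrictive than $\alpha$-mixing in high dimension (Han and Wu, 2019).

Section 2 states the results, Section 3 gives the construction, and Section 4 concludes. Appendix A contains the proofs.

### 1.1 Notation

We write $\lg=\log_2$, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix or tensor. The standard normal tail function is $\bar\Phi=1-\Phi$. Intervals of times are intervals of integers. The constants $C,c>0$ may depend on fixed parameters but not on $n$.

For $\sigma$-algebras $\mathcal G,\mathcal G'$, let $\alpha(\mathcal G,\mathcal G')$ be the supremum of $|\mathbb P(G\cap G')-\mathbb P(G)\mathbb P(G')|$ over $G\in\mathcal G$ and $G'\in\mathcal G'$. Let $\rho(\mathcal G,\mathcal G')$ be the maximal correlation. For a finite sequence $(X_i)$, the coefficients $\alpha(r)$ and $\rho(r)$ are the maxima over $t$ of these quantities for $\sigma(X_i:i\le t)$ and $\sigma(X_i:i\ge t+r)$.

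## 2 Main results

Fix $A,b>0$ and $\sigma\in(0,1]$. Our dependence condition is
$$\alpha(r)\le Ar^{-b}\quad\text{for all }r\ge1.\tag{M}$$
Let $\mathcal M_{n,d}$ be the class of martingale difference sequences $X_1,\dots,X_n$ in $[-1,1]^d$ that satisfy (M) and $\min_j\Sigma_{jj}\ge\sigma^2n$, where $S=\sum_iX_i$ and $\Sigma=\operatorname{Var}[S]$. With $T\sim\mathcal N(0,\Sigma)$ and $\mathcal R$ the class of axis-parallel rectangles, put
$$\Delta=\sup_{B\in\mathcal R}|\mathbb P(S\in B)-\mathbb P(T\in B)|.$$
Throughout, $d=d_n$ satisfies $\lg d/(\lg n)^2\to\kappa\in[0,\infty)$.

**Theorem 2.1** (Dimension threshold for strongly mixing martingales)

(i) *If $\kappa<b/4$, then $\sup_{\mathcal M_{n,d}}\Delta=O(n^{-c})$ for some $c>0$.*

(ii) *If $\kappa>b/4$, there are sequences in $\mathcal M_{n,d}$ and numbers $x_n$ such that*
$$\mathbb P\Big(\max_jS_j\le x_n\Big)\to1,\qquad\mathbb P\Big(\max_jT_j\le x_n\Big)\to0.$$
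*In these examples $X_{1j},\dots,X_{nj}$ are i.i.d. uniform signs for each $j$, and $\Sigma/n-I_d\to0$ in operator norm.*

The constant has a heuristic explanation. A pattern that lasts for time $2s$ is visible from both halves of its lifetime. Under (M), it must therefore be rarer than the same pattern lasting for time $s$, by a factor of about $s^{-b}$. Multiplying over dyadic scales gives a frequency of $2^{-(b/2)(\lg n)^2}$ at scale $n$. The pattern "coordinates $j$ and $k$ move together" has about $d^2$ opportunities to occur, which suggests $\kappa=b/4$.

The difficulty lies in using all these opportunities. Agreement is transitive, so the $d^2$ pairs cannot be given independent histories. Nor can one rely on a coordinate with abnormal volatility: by Lemma A.1, the diagonal of $\Omega$ is uniformly negligible whenever $\kappa<b/2$.

### 2.1 The multiplier bootstrap

Let $\hat\Sigma=\sum_iX_iX_i^{\mathsf T}$, and let $\hat T\sim\mathcal N(0,\hat\Sigma)$ conditionally on the data. Define $\hat\Delta$ like $\Delta$, with the conditional law of $\hat T$ in place of the law of $T$.

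**Proposition 2.1** (Threshold for the bootstrap)

*The quantity $\sup_{\mathcal M_{n,d}}\mathbb E[\hat\Delta]$ is $O(n^{-c})$ if $\kappa<b/4$, and tends to one if $\kappa>b/4$.*

### 2.2 Quadratic variation and higher moments

For fixed $k\ge2$, let
$$D_k=\frac1n\Big\|\sum_{i=1}^n\big(X_i^{\otimes k}-\mathbb E[X_i^{\otimes k}]\big)\Big\|_{\max}.$$
Moment discrepancies of this kind also enter the bootstrap couplings for independent data of Cattaneo, Masini and Underwood (2026).

**Proposition 2.2** (Thresholds for sample moments)

(i) *If $\kappa<b/(2k)$, then $\mathbb E[D_k]=O(n^{-c})$ uniformly over sequences in $[-1,1]^d$ satisfying (M).*

(ii) *If $\kappa>b/(2k)$, there are sequences satisfying (M), with each $X_i$ uniform on $\{-1,1\}^d$, for which $\mathbb P(D_k\ge1)\to1$. For even $k$ they are martingale differences.*

Suppose the $X_i$ are martingale differences for a filtration $(\mathcal H_i)$, and write $\Omega=\sum_i\operatorname{Var}[X_i\mid\mathcal H_{i-1}]-\Sigma$. Azuma's inequality gives $\mathbb E\|\Omega-(\hat\Sigma-\Sigma)\|_{\max}\le C\sqrt{n\log2d}$. Hence $b/4$ is also the threshold for $\|\Omega\|_{\max}=o_{\mathbb P}(n)$, whichever filtration is used.

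## 3 Construction of the counterexample

### 3.1 Motivating example: a random linear code

We first build a random set of binary words with two properties. It is small, and any number of words sampled from it form a mixing sequence when read in parallel.

Fix $\beta>b$ and an integer $m_0\ge1$, and set $m_k=m_0+\lceil\beta k\rceil$. A positive integer $i$ has *level* $k$ if it is an odd multiple of $2^k$. In that case put
$$i^+=i+m_k2^{k+1}.$$
This map preserves levels and is injective.

Fix a length $\ell$. For every $i$ with $i^+\le\ell$, draw independently a *check* $h_i\in\mathbb F_2^\ell$. It vanishes outside $[i,i^+]$, equals one at both ends, and has i.i.d. uniform entries in between. Define
$$\mathcal C=\{c\in\mathbb F_2^\ell:\langle h_i,c\rangle=0\text{ for all checks }h_i\}.$$
The checks have distinct left ends and distinct right ends, which is the minimal-span form of trellis theory (Kschischang and Sorokine, 1995). In particular they are linearly independent, so $Q=|\mathcal C|$ is non-random.

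**Lemma 3.1** (A small code with polynomial mixing)

*For a sufficiently large $m_0=m_0(A,b,\beta)$, the following hold.*

(i) *$\lg Q=(\beta/2+o(1))(\lg\ell)^2$ as $\ell\to\infty$.*

(ii) *Given the checks, let $c_1,\dots,c_N$ be i.i.d. uniform on $\mathcal C$. For all $\ell$ and $N$, the vectors $(c_1(i),\dots,c_N(i))$, $1\le i\le\ell$, are each uniform on $\mathbb F_2^N$, and unconditionally they satisfy $\rho(r)\le Ar^{-b}$.*

Among many more than $\sqrt Q$ codewords, two are likely to coincide. This is the mechanism behind Proposition 2.2(ii). To move the maximum, however, we need larger groups to coincide, and they must be the coordinates currently in the lead.

### 3.2 The general construction

Let $\kappa>b/4$. Choose $\beta\in(b,4\kappa)$ and $\varepsilon>0$ with $\beta/(4\kappa)<1-3\varepsilon$. The construction has three further fixed parameters: $\lambda,\mu>0$ and an integer $K\ge2$.

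Define $z$ by $d\bar\Phi(z)=1$, so that $z\sim\sqrt{2\log d}\asymp\log n$. Put
$$n_2=\lfloor n\lambda^2/z^2\rfloor,\qquad n_1=n-n_2,\qquad\ell=\lfloor n^{1/\sqrt2}\rfloor.$$

**First phase.** For $i\le n_1$, the $X_{ij}$ are independent uniform signs. With $Y_j=\sum_{i\le n_1}X_{ij}$, define the set of *leaders*
$$\mathcal L=\{j:Y_j>\sqrt{n_1}(z-\mu/z)\}.$$

**Episodes.** Divide the last $n_2$ times into consecutive *epochs* $1,\dots,\bar q$ of length $\ell$, the last possibly shorter. A *group* is a set $J\subseteq\{1,\dots,d\}$ with $2\le|J|\le K$. For $s\ge1$, put
$$W(s)=2^{-(\beta/2)\{(\lg s\ell)^2-(\lg\ell)^2\}},\qquad w(s)=W(s)-W(s+1).$$
Thus $w$ is a probability distribution on the positive integers.

An *episode* is a triple $(J,u,v)$, where $J$ is a group and $u<v$ are integers. It is *active* in the epochs $u,\dots,v$. Let $\Pi$ be a Poisson process of episodes, independent of the first phase, with intensity
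$$p_J\,w(v-u),\qquad p_J=d^{1-\varepsilon-|J|}.$$
Call an episode *long* if $u\le0$ and $v>\bar q$. Let $N_J$ count the long episodes with group $J$, and let $\nu_J$ be their total intensity.

Both $\lg Q$ and $-\lg W(\bar q+1)$ are at most $(\beta/4+o(1))(\lg n)^2$. Hence, for large $n$,
$$Q\le d,\qquad\nu_J\ge p_JW(\bar q+1)\ge d^{2\varepsilon-|J|}.\tag{1}$$

**Planting.** If $\mathcal L$ is a group, add to $\Pi$ one long episode with group $\mathcal L$. Its endpoints are drawn from the normalized intensity.

**Second phase.** Let $G_q$ be the hypergraph on $\{1,\dots,d\}$ whose edges are the groups of the episodes active in epoch $q$. For each epoch, draw a fresh code as in Lemma 3.1. Assign an independent uniform codeword to each connected component of $G_q$, singletons included. If $i$ is the $i'$th time of epoch $q$ and the component of $j$ receives the word $c$, set
$$X_{ij}=\omega_i(-1)^{c(i')}.$$
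The $\omega_i$ are i.i.d. uniform signs, independent of everything else.

The signs $\omega_i$ make $(X_i)$ a martingale difference sequence. Since its entries are $\pm1$, each coordinate is an i.i.d. sequence of uniform signs.

**Proposition 3.1** (The construction is mixing)

*For fixed $\lambda,\mu,K$ and all large $n$, the sequence $X_1,\dots,X_n$ satisfies (M).*

Three layers of concealment are involved. The planted episode is hidden among the other long episodes. Those are hidden among shorter episodes, and the shortest are hidden among accidental coincidences of codewords.

After planting, the leaders have one shared chance to gain in the second phase, instead of many independent chances. This lowers the maximum.

**Proposition 3.2** (The maximum is too small)

*Let $x_n=\sqrt{n_1}\{z+\lambda^2/(4z)\}$. Then $\Sigma/n-I_d\to0$ in operator norm, and*
$$\mathbb P\Big(\max_jT_j\le x_n\Big)\to\exp(-e^{\lambda^2/4}).$$
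*The corresponding conditional probability for $\hat T$ has the same limit in probability. On the other hand,*
$$\limsup_n\mathbb P\Big(\max_jS_j>x_n\Big)\le e^{-\lambda^2/8}+\bar\Phi(\lambda/8)+\int_{-\infty}^{-\mu}e^{-u}\bar\Phi\Big(\frac\lambda4-\frac u\lambda\Big)\,du+\mathbb P\big(\mathrm{Poi}(e^\mu)\notin[2,K]\big).$$

## 4 Conclusion

For bounded martingale differences with $\alpha(r)\le Ar^{-b}$ and non-degenerate coordinates, the rectangle approximation obtained from Yurinskii's coupling extends to $d=n^{\kappa\lg n}$ for every $\kappa<b/4$, and to no $\kappa>b/4$. The positive result concerns rectangle probabilities and does not assert a coupling of the whole vector.

We have not treated the boundary case $\kappa=b/4$. Our examples are non-stationary, as the martingale theorems cited above permit, and we do not know whether strict stationarity raises the constant.

## A Proofs of main results

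### A.1 Preliminary lemmas

Besides the Hoeffding, Azuma and Efron–Stein inequalities, we use the following known facts.

**(F1)** If $\|U\|_2,\|V\|_2\le1$, then $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le8\alpha(\sigma(U),\sigma(V))$. For scalars the constant is $4$. The vector case follows from the scalar case by Grothendieck's inequality; see Dehling and Philipp (1982).

**(F2)** If the $\sigma$-algebras $\mathcal G_i\vee\mathcal G_i'$ are independent, then $\rho(\bigvee_i\mathcal G_i,\bigvee_i\mathcal G_i')=\sup_i\rho(\mathcal G_i,\mathcal G_i')$ (Bradley, 2005, Theorem 5.1).

**(F3)** Let $F,G$ be square-integrable functions of a Poisson process with intensity $\pi$. Let $\nabla_xF$ be the change in $F$ when the point $x$ is added. Then (Last and Penrose, 2011)
$$\operatorname{Var}F\le\int\mathbb E(\nabla_xF)^2\,\pi(dx),\qquad\operatorname{Cov}(F,G)=\sum_{k\ge1}\frac{\langle\mathbb E\nabla^kF,\mathbb E\nabla^kG\rangle_{L^2(\pi^k)}}{k!}.$$

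**(F4)** Let $\delta>0$ and $L=C\log(2d)/\delta$. The rectangle distance between any random vector $S'$ and $T$ is at most
$$\sup_f|\mathbb Ef(S')-\mathbb Ef(T)|+\frac{C\delta\sqrt{\log2d}}{\sigma\sqrt n}.$$
The supremum is over bounded smooth $f$ with $\sum_{j_1,\dots,j_k}|\partial_{j_1}\cdots\partial_{j_k}f|\le L^k$ for $k=1,2,3$. This is soft-maximum smoothing combined with Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017).

**(F5)** A sum of $n$ independent uniform signs exceeds $x\sqrt n$ with probability $(1+o(1))\bar\Phi(x)$, uniformly over $0\le x\le n^{1/7}$ (Petrov, 1975, Chapter VIII).

**(F6)** If $Z_1,\dots,Z_d$ are jointly normal and standard, with correlations $|r_{jk}|\le1/2$, then (Leadbetter, Lindgren and Rootzén, 1983, Section 4.2)
$$\Big|\mathbb P\Big(\max_jZ_j\le x\Big)-\Phi(x)^d\Big|\le C\sum_{j<k}|r_{jk}|e^{-x^2/(1+|r_{jk}|)}.$$

The upper bounds need one auxiliary estimate. Its proof applies (F1) along a Cantor-type blocking, a device used by Merlevède, Peligrad and Rio (2009).

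**Lemma A.1** (Averages in the maximum norm)

*Let $\kappa'<b/2$. If $Z_1,\dots,Z_n$ are centered vectors in $[-1,1]^N$ satisfying (M), and $\lg N\le\kappa'(\lg n)^2$, then $\mathbb E\|\sum_iZ_i\|_\infty\le Cn^{1-c}$. The constants depend only on $A,b,\kappa'$.*

**Proof** (Lemma A.1). We may assume $n$ is large. Fix $\eta\in(0,1/4)$ with
$$\kappa'+(b+3)\eta<(b/2)(1-4\eta^2).\tag{2}$$
Write $\bar Z_I$ for the average over an interval $I$.

**Part 1: a scalar tail bound.** Let $k=\lceil b/\eta\rceil$ and $\tau=n^{-\eta/(2k)}$. For $|I|\ge n^\eta$, put $g=\lceil|I|n^{-\eta}\rceil$. Expand $\mathbb E\bar Z_{I,j}^{2k}$ as an average over $2k$ indices in $I$.

If one index is at distance at least $g$ from all the others, two applications of (F1) bound the term by $8\alpha(g)$. Otherwise, the graph joining indices at distance less than $g$ has no isolated vertex, and so contains a forest with $k$ edges. Such terms form a fraction at most $C(g/|I|)^k\le Cn^{-b}$ of the total. By Markov's inequality,
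$$\mathbb P(|\bar Z_{I,j}|>\tau)\le Cn^{(b+1)\eta}|I|^{-b}.\tag{3}$$

**Part 2: an elementary inequality.** For $x,y\ge0$, $p\ge1$ and $0<s\le1$,
$$\Big(\frac{x+y}2\Big)^p\le e^{ps^2/2}(xy)^{p/2}+e^{-ps/2}(x^p+y^p).\tag{4}$$
Indeed, if $e^{-2s}\le x/y\le e^{2s}$, then $(x+y)/2\le\sqrt{xy}\cosh s$. Otherwise $(x+y)/2\le\max(x,y)e^{-s}\cosh s$. Now use $\cosh s\le e^{s^2/2}$.

Take $p=B\log n$ and $s=2b/B$, so that $e^{-ps/2}=n^{-b}$. Choose the constant $B\ge2b$ so large that
$$e^{ps^2/2}\le n^\eta,\qquad N^{1/p}\le n^{\eta/2},\qquad\tau^p\le2^{-2b(\lg n)^2}.$$

**Part 3: induction on scales.** Let $H=\lfloor(1-2\eta)\lg n\rfloor$, $\ell_0=n$ and $\ell_{i+1}=\lfloor(1-n^{-\eta})\ell_i/2\rfloor$. Then $\ell_i\sim n2^{-i}$ uniformly over $i\le H$. Define radii by
$$r_H^p=N,\qquad r_i^p=r_{i+1}^p\min\{1,n^{(b+3)\eta}(n2^{-i})^{-b}\}.$$
They satisfy $r_i\le n^{\eta/2}$ and $N\tau^p\le n^{-b}r_i^p$. Put
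$$e_i=\max_{|I|=\ell_i}\mathbb E(\|\bar Z_I\|_p-r_i)_+,$$
so that $e_H=0$.

Take $|I|=\ell_i$ with $i<H$, and let $I',I''$ be its first and last $\ell_{i+1}$ points. The gap between them contains between $n^{-\eta}\ell_i$ and $2n^{-\eta}\ell_i$ points. Let $x,y$ be the radial projections of $\bar Z_{I'},\bar Z_{I''}$ onto the $\ell_p$-ball of radius $r_{i+1}$.

Put $U=(|x_j|^{p/2})_j$ and $V=(|y_j|^{p/2})_j$, so that $\|U\|_2^2,\|V\|_2^2\le r_{i+1}^p$. Projection shrinks every coordinate. Splitting on $\{|x_j|>\tau\}$ and using Cauchy–Schwarz and (3) therefore gives
$$\|\mathbb EU\|_2^2\le2N\tau^p+2r_{i+1}^p\max_j\mathbb P(|x_j|>\tau)\le Cn^{(b+1)\eta}\ell_i^{-b}r_{i+1}^p.$$
The same bound holds for $\|\mathbb EV\|_2^2$, and hence, by (F1), for $\mathbb E\langle U,V\rangle$. Summing (4) over the coordinates yields
$$\mathbb E\|(x+y)/2\|_p^p\le Cn^{(b+2)\eta}\ell_i^{-b}r_{i+1}^p.$$

It follows that $\mathbb P(\|(x+y)/2\|_p>r_i)\le Cn^{-\eta}$. (If $r_i=r_{i+1}$, this probability is zero.) The excess over $r_i$ is at most $n^{\eta/2}$. The gap contributes at most $2n^{-\eta/2}$ to $\|\bar Z_I\|_p$, and the two projections cost at most $e_{i+1}$ in expectation. Thus
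$$e_i\le e_{i+1}+Cn^{-\eta/2}.$$

**Part 4: conclusion.** We have $\sum_{i<H}(\lg n-i)=\frac12(1-4\eta^2+o(1))(\lg n)^2$. By (2), $r_0^p\le2^{-c(\lg n)^2}$, so $r_0$ is at most a negative power of $n$. Finally,
$$\mathbb E\|\bar Z_{[1,n]}\|_\infty\le r_0+e_0\le r_0+Cn^{-\eta/2}\lg n.\qquad\square$$

### A.2 Upper bounds

**Proof** (Proposition 2.2(i)). Apply Lemma A.1 to $(X_i^{\otimes k}-\mathbb EX_i^{\otimes k})/2$, with $N=d^k$ and $\kappa'\in(k\kappa,b/2)$. $\square$

**Proof** (Theorem 2.1(i) and the upper bound in Proposition 2.1). Choose $\theta\in(0,1)$ and $\kappa'<b/2$ with $2\kappa<\kappa'(1-\theta)^2$. Split the times into consecutive blocks with lengths between $h$ and $2h$, where $h=\lceil n^{1-\theta}\rceil$. Let $S^{(l)}$ be the sum over block $l$, and let $\mathbb E_l$ denote expectation given the earlier blocks.

We have $\mathbb E_lS^{(l)}=0$, and Azuma's inequality gives $\mathbb E\|S^{(l)}\|_\infty^3\le C(h\log2d)^{3/2}$. Moreover $\mathbb E_l[S^{(l)}S^{(l)\mathsf T}]=\mathbb E_l\sum_iX_iX_i^{\mathsf T}$, with the sum taken over the block. Jensen's inequality and Lemma A.1 with $N=d^2$ give
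$$\mathbb E\big\|\mathbb E_l[S^{(l)}S^{(l)\mathsf T}]-\operatorname{Var}S^{(l)}\big\|_{\max}\le Ch^{1-c}.$$

Replace the block sums, from last to first, by independent centered Gaussian vectors with the same covariances. For $f$ as in (F4), Taylor's theorem gives
$$|\mathbb Ef(S)-\mathbb Ef(T)|\le\frac{Cn}h\big\{L^2h^{1-c}+L^3(h\log2d)^{3/2}\big\}.$$
Take $\delta=n^{1/2-\gamma}$. Up to powers of $\log n$, (F4) bounds $\Delta$ by
$$n^{2\gamma}h^{-c}+n^{3\gamma-\theta/2}+n^{-\gamma}.$$
A sufficiently small $\gamma>0$ proves Theorem 2.1(i).

For the bootstrap, Gaussian interpolation gives
$$\big|\mathbb E[f(\hat T)\mid X_1,\dots,X_n]-\mathbb Ef(T)\big|\le L^2\|\hat\Sigma-\Sigma\|_{\max}.$$
Now use Proposition 2.2(i) with $k=2$, then (F4) and the triangle inequality. $\square$

### A.3 The random code

**Proof** (Lemma 3.1).

**Part 1: dimensions of restrictions.** Consider a nonempty sum of checks. Its leftmost support point is the smallest left end involved, and its rightmost is the largest right end. Hence an element of $\mathcal C^\perp$ supported in an interval $I$ is a sum of checks lying inside $I$. The restriction of $\mathcal C$ to $I$ therefore has dimension
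$$R(I)=|I|-\#\{\text{checks inside }I\}=\#\{i\in I:i^+\notin I\}.$$
In particular $R(\{i\})=1$, which gives the uniformity claimed in (ii).

If $I$ contains $t_k$ times of level $k$, then $R(I)=\sum_k\min(m_k,t_k)$. Put $m_{-1}=0$ and
$$\varphi(s)=\sum_{k\ge0}\min(m_k,s2^{-k-1}),\qquad k(s)=\max\{k\ge-1:m_k2^{k+1}\le s\}.$$
For $|I|=s$ and $k=k(s)$, we claim that
$$|R(I)-\varphi(s)|\le\lg m_{k+1}+3,\qquad R(I)\le(k+7)m_{k+1},\qquad\varphi(s)-\varphi(s/2)\ge m_k.\tag{5}$$

Levels $j\le k$ contribute exactly $m_j$ to both $R(I)$ and $\varphi(s)$. There are at most $\lg m_{k+1}+2$ levels $j>k$ with $2^j\le s$, and each contributes an error of at most one. The remaining levels contribute a total in $[0,1]$ to each quantity. This proves the first bound. The second follows because $\varphi(s)\le(k+3)m_{k+1}$.

For the third bound, write
$$\varphi(s)-\varphi(s/2)=\sum_{j\ge0}\big\{\min(m_j,s2^{-j-1})-\min(m_{j-1},s2^{-j-1})\big\}.$$
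All terms are nonnegative, and those with $j\le k$ sum to $m_k$.

Finally, $\lg Q=R([1,\ell])=\sum_{j\le k(\ell)}m_j+O(\lg\ell)$ and $k(\ell)\sim\lg\ell$. This proves (i).

**Part 2: Fourier expansion.** Fix $t$ and $r$. Let $\mathcal H_-$ and $\mathcal H_+$ be generated by the checks inside $[1,t]$ and $[t+r,\ell]$ respectively. They are independent. Define
$$P=\{a\le t:a^+>t\},\qquad P'=[t+r,\ell]\setminus\{i^+:i\ge t+r\}.$$

By Part 1, no nonzero element of $\mathcal C^\perp$ is supported in $P$. Given all the checks, a uniform codeword therefore restricts to a uniform element of $\mathbb F_2^P$. This restriction and $\mathcal H_-$ determine the word on $[1,t]$ by backward substitution. The analogous statements hold for $P'$ and $\mathcal H_+$.

Let $f$ and $g$ be functions of the $N$ words on $[1,t]$ and on $[t+r,\ell]$, with $\mathbb Ef^2=\mathbb Eg^2=1$. Expand
$$f=\sum_U\hat f(U)(-1)^{\sum_j\langle u_j,c_j\rangle},\qquad g=\sum_V\hat g(V)(-1)^{\sum_j\langle v_j,c_j\rangle}.$$
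Here $U=(u_j)\in(\mathbb F_2^P)^N$ and $V=(v_j)\in(\mathbb F_2^{P'})^N$. The coefficients are $\mathcal H_-$-measurable and $\mathcal H_+$-measurable respectively, and $\sum_U\mathbb E\hat f(U)^2=\sum_V\mathbb E\hat g(V)^2=1$.

Write $U\sim V$ if $u_j+v_j\in\mathcal C^\perp$ for all $j$. Then
$$\mathbb E[fg]=\sum_{U,V}\mathbb E\big[\hat f(U)\hat g(V)\mathbb I\{U\sim V\}\big].$$
Each $U$ is matched with at most one $V$, and conversely. The pair $(0,0)$ contributes $\mathbb Ef\,\mathbb Eg$.

Classify the other pairs by the leftmost point $a\in P$ in the supports of the $u_j$, and the rightmost point $a'\in P'$ in the supports of the $v_j$.

**Part 3: the probability of a match.** Let $u\in\mathbb F_2^P$ have leftmost point $a$. We claim that
$$\mathbb P\big(u\in\mathcal C^\perp+\mathbb F_2^{[t+r,a']}\bigm|\mathcal H_-\big)\le2^{-R([a,a'])+R([t+r,a'])}.\tag{6}$$

Any checks used to move $u$ into $[t+r,a']$ must lie inside $[a,a']$. Since left ends are distinct, the following elimination is forced. Start with $y=u$ and scan $i=a,\dots,t+r-1$. Whenever $y(i)=1$, add $h_i$ to $y$ if $i^+\le a'$, and declare failure otherwise.

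Call a scanned position $i$ an *obstacle* if $i^+>a'$. There are $R([a,a'])-R([t+r,a'])$ obstacles. If $a$ is one of them, the scan fails. Otherwise $h_a$ is used, and its right end exceeds $t$.

Suppose the scan reaches an obstacle $i>a$. Condition on $\mathcal H_-$ and on the entries of all checks at positions before $i$. These determine the checks used so far. Let $e>t$ be the largest of their right ends.

Exactly one used check reaches $e$, and $u(e)=0$, so $y(e)=1$. All positions before $i$ have been cleared, so $e\ge i$. There are two cases.

- If $e=i$, the scan fails.
- If $e>i$, then $i$ is interior to the used check ending at $e$. That check does not lie inside $[1,t]$, so its entry at $i$ is a fresh uniform bit. Hence $y(i)$ is conditionally uniform.

Each obstacle is thus passed with conditional probability at most $1/2$, which proves (6). The same argument in reversed time, conditionally on $\mathcal H_+$, gives the bound $2^{-R([a,a'])+R([a,t])}$ for a vector $v\in\mathbb F_2^{P'}$ with rightmost point $a'$.

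**Part 4: conclusion.** Apply (6) to a component of $U$ attaining $a$, and its reversal to a component of $V$ attaining $a'$. Cauchy–Schwarz within each class gives
$$|\operatorname{Cov}(f,g)|\le\sum_{a,a'}2^{-R([a,a'])+R([a,t])/2+R([t+r,a'])/2}.$$
Only intervals $[a,a']$ containing a check need be counted. Their lengths $s$ satisfy $k(s)\ge0$.

Fix $k=k(s)$. Since $\varphi$ is increasing and concave, (5) bounds each term by $64m_{k+1}^22^{-m_k}$. Also $|P\cap[a,t]|=R([a,t])$, and similarly for $P'$. By (5), there are at most $(k+7)^2m_{k+1}^2$ such terms. Finally $r\le s<m_{k+1}2^{k+2}$. Therefore
$$r^b\rho(r)\le64\sum_{k\ge0}(k+7)^2m_{k+1}^{4+b}\,2^{b(k+2)-m_0-\beta k}.$$
Since $\beta>b$, the right-hand side tends to zero as $m_0\to\infty$. $\square$

**Proof** (Proposition 2.2(ii)). Choose $\beta\in(b,2k\kappa)$, and apply Lemma 3.1 with $\ell=n$ and $N=d$. Put $X_{ij}=(-1)^{c_j(i)}$. For even $k$, also multiply each $X_i$ by an independent sign $\omega_i$. Condition (M) follows from (F2) and $\alpha\le\rho$.

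For distinct $k$-element sets $J$, the events $\{\sum_{j\in J}c_j=0\}$ are pairwise independent and have probability $1/Q$. Since $\binom dk/Q\to\infty$, Chebyshev's inequality shows that one of them occurs with probability tending to one. For that set, $\prod_{j\in J}X_{ij}=1$ at every time, while each such product has mean zero. $\square$

### A.4 The counterexample

Let $\mathbb P_0$ be the law of the construction without planting. Under it the two phases are independent.

Consider second-phase times $t<t+r$ lying in epochs $q\le q'$. Define two $\sigma$-algebras:

- $\mathcal A_-$ is generated by the numbers of episodes with given $(J,u,\min(v,q))$, for $u<q$.
- $\mathcal A_+$ is generated by the numbers of episodes with given $(J,\max(u,q'),v)$, for $v>q'$.

**Lemma A.2** (Mixing before planting)

*Let $f,g$ take values in $[0,1]$. Suppose $f$ is measurable with respect to $\mathcal A_-\vee\sigma(X_i:n_1<i\le t)$, and $g$ with respect to $\sigma(X_i:i\ge t+r)$. Then, uniformly in $f,g,t,r$,*
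$$|\operatorname{Cov}_0(f,g)|\le(A/4+o(1))r^{-b}.$$

**Proof** (Lemma A.2). All expectations in this proof are under $\mathbb P_0$.

**Part 1: components are small.** Since $W(s)\le s^{-\beta\lg\ell}$, a group $J$ is an edge of $G_q$ with probability at most $p_J(1+\sum_{s\ge1}W(s))\le3p_J$.

Let $M$ be the largest component size in $G_q$. If $M>hK$, there is a sequence of $h$ distinct edges in which each edge after the first meets an earlier one. We have $\sum_Jp_J\le Kd^{1-\varepsilon}$ and $\sum_{J\ni j}p_J\le Kd^{-\varepsilon}$. The expected number of such sequences is therefore at most $C_hd^{1-h\varepsilon}$. Taking $h\varepsilon\ge K+1$ and using $M\le d$ gives
$$\mathbb E_0M^K\le C.\tag{7}$$

**Part 2: conditioning on the episodes.** Given $\Pi$, the epochs are independent. Lemma 3.1 and (F2) give $|\operatorname{Cov}_0(f,g\mid\Pi)|\le Ar^{-b}/4$. It remains to bound the covariance of $F=\mathbb E_0[f\mid\Pi]$ and $G=\mathbb E_0[g\mid\Pi]$.

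**Part 3: newly started episodes are almost invisible.** The variable $F$ depends only on $\mathcal A_-$ and on the numbers of episodes with $u=q$ and given group $J$. These numbers are independent Poisson variables with means $p_J$, and they are independent of $\mathcal A_-$.

Adding such an episode merges the components of $G_q$ met by $J$, say $k$ of them. For the data in epoch $q$, this is equivalent to conditioning their codewords to coincide. Hence
$$\nabla_JF=\mathbb E_0[f\psi_J\mid\Pi],\qquad\psi_J=Q^{k-1}\mathbb I\{\text{these codewords coincide}\}-1.$$

Let $\Gamma_{JJ'}=\mathbb E_0[\psi_J\psi_{J'}\mid\Pi]$. It equals $Q^{s-1}-1$ if $J$ and $J'$ meet exactly $s\ge1$ common components, and zero if they meet none. At most $M^sd^{k'-s}$ sets of size $k'$ meet $s$ given components. Since $Q\le d$,
$$\sum_{J'}\Gamma_{JJ'}p_{J'}\le C\sum_{s=2}^KQ^{s-1}M^sd^{1-\varepsilon-s}\le CM^Kd^{-\varepsilon}.$$

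The Gram matrix of the functions $\sqrt{p_J}\,\psi_J$ is similar to $(\Gamma_{JJ'}p_{J'})$. Its largest eigenvalue therefore obeys the same bound, and
$$\sum_Jp_J(\nabla_JF)^2\le CM^Kd^{-\varepsilon}.$$
By (7) and the variance inequality in (F3), applied conditionally on $\mathcal A_-$, the variable $\bar F=\mathbb E_0[F\mid\mathcal A_-]$ satisfies $\mathbb E_0(F-\bar F)^2\le Cd^{-\varepsilon}$.

The same argument, applied to the episodes with $v=q'$, gives $\mathbb E_0(G-\bar G)^2\le Cd^{-\varepsilon}$ for $\bar G=\mathbb E_0[G\mid\mathcal A_+]$.

**Part 4: episodes that cross the gap.** Each of $\mathcal A_\pm$ is generated by the counts in a family of disjoint cells. Let $\mathcal E_\pm$ be the closed span of the indicators of these cells in $L^2$ of the intensity. The $k$th kernels of $\bar F$ and $\bar G$ in (F3) lie in $\mathcal E_-^{\otimes k}$ and $\mathcal E_+^{\otimes k}$. Thus $|\operatorname{Cov}_0(\bar F,\bar G)|\le\chi$, where $\chi$ is the cosine of the angle between $\mathcal E_-$ and $\mathcal E_+$.

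Two cells intersect only in an episode $(J,q-x,q'+y)$ with $x,y\ge1$. Their masses are then $p_JW(x)$ and $p_JW(y)$. Their intersection has mass $p_Jw(s)$, where $s=x+y+q'-q$. Different groups give orthogonal blocks, so
$$\chi^2\le\sum_{x,y\ge1}\frac{w(s)^2}{W(x)W(y)}.$$

The function $u\mapsto(\lg u)^2$ is increasing and concave on $[3,\infty)$. Hence $W(x)W(y)\ge W(s/2)^2$ and $w(s)\le\beta W(s)\lg(s\ell)/s$. Also $W(s)/W(s/2)=2^{\beta/2}(s\ell)^{-\beta}$. Each $s$ arises from at most $s$ pairs $(x,y)$, so
$$\chi^2\le C\sum_{s\ge q'-q+2}\frac{(\lg s\ell)^2}{s\,(s\ell)^{2\beta}}\le C\{(q'-q+1)\ell\}^{-b-\beta}.$$
As $r\le(q'-q+1)\ell$, we obtain $\chi\le C\ell^{-(\beta-b)/2}r^{-b}$.

Finally, $d$ exceeds every fixed power of $n$, so $d^{-\varepsilon/2}=o(r^{-b})$ uniformly in $r\le n$. Combining Parts 2–4 proves the lemma. $\square$

**Proof** (Proposition 3.1). Adding one to a Poisson variable size-biases its law. The planted law of the first phase, the episodes and the second phase therefore has density
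$$1+\sum_{J\text{ a group}}\mathbb I\{\mathcal L=J\}\Big(\frac{N_J}{\nu_J}-1\Big)\tag{8}$$
with respect to $\mathbb P_0$.

Let $f$ and $g$ be indicators of events determined by $(X_i)_{i\le t}$ and $(X_i)_{i\ge t+r}$. It suffices to prove, uniformly, that
$$|\operatorname{Cov}(f,g)|\le(A/4+o(1))r^{-b}+Cd^{-c}.$$

**Part 1: a cut in the second phase.** Suppose $t>n_1$. For every set $J$ of coordinates, let $\pi_J=\mathbb P(\mathcal L=J)$. Let $f_J$ be $f$ averaged over the first phase given $\mathcal L=J$, with the second phase held fixed. Interpret $N_J/\nu_J$ as one when $J$ is not a group. By (8),
$$\mathbb E[fg]=\mathbb E_0[\phi g],\qquad\mathbb Ef=\mathbb E_0\phi,\qquad\mathbb Eg=\mathbb E_0[\phi_1g],$$
where
$$\phi=\sum_J\pi_Jf_J\frac{N_J}{\nu_J},\qquad\phi_1=\sum_J\pi_J\frac{N_J}{\nu_J}.$$

By (F5), $\pi_J\le(C/d)^{|J|}$. So $\phi_1$ has mean one and, by (1), variance
$$\delta^2=\sum_{J\text{ a group}}\pi_J^2/\nu_J\le Cd^{-2\varepsilon}.$$

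Under $\mathbb P_0$, condition on $\mathcal A_-$ and on the second-phase data up to time $t$. The $f_J$ are then fixed. The $N_J$ are independent binomial variables, obtained by thinning the episodes with $u\le0$ and $v\ge q$. The conditional mean $\bar\phi$ of $\phi$ therefore satisfies $\mathbb E_0(\phi-\bar\phi)^2\le\delta^2$.

Since $0\le\phi\le\phi_1$, we get $\mathbb E_0|\phi-\min(\bar\phi,1)|\le2\delta$. Hence
$$\operatorname{Cov}(f,g)=\operatorname{Cov}_0(\min(\bar\phi,1),g)+O(\delta),$$
and Lemma A.2 applies.

**Part 2: predicting the leaders.** For a fixed set of $\theta n_1$ first-phase times, let $H_\theta$ be the conditional probability of $\{j\in\mathcal L\}$ given the signs of coordinate $j$ at those times. Let $Y,Y'$ be two conditionally independent completions of $Y_j$.

The sum $Y+Y'$ is a weighted sum of independent signs, whose squared weights total $2(1+\theta)n_1$. By Hoeffding's inequality, uniformly in $\theta\in[0,1]$,
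$$\mathbb EH_\theta^2\le\mathbb P\big(Y+Y'>2\sqrt{n_1}(z-\mu/z)\big)\le d^{-2/(1+\theta)+o(1)}.\tag{9}$$

For the remaining cases $t\le n_1$, put $\theta=t/n_1$ and $\gamma=\varepsilon/(2K)$. Write $X^-=(X_i)_{i\le t}$ and $X^+=(X_i)_{t<i\le n_1}$.

**Part 3: an early cut.** Suppose $\theta\le1-\gamma$. The second phase depends on the first only through $\mathcal L$. Hence $\mathbb E[g\mid X^-,X^+]$ is a $[0,1]$-valued function of $(X^+,\mathcal L)$.

Resampling coordinate $j$ of $X^-$ changes $\mathcal L$ only if $j$ is a leader before or after resampling. It therefore changes $\mathbb E[g\mid X^-]$ by at most the sum of two copies of $H_\theta$. The Efron–Stein inequality and (9) give
$$\operatorname{Cov}(f,g)^2\le\operatorname{Var}\big(\mathbb E[g\mid X^-]\big)\le2d\,\mathbb EH_\theta^2\le d^{-\gamma/2+o(1)}.$$

**Part 4: a late cut in the first phase.** Suppose $\theta>1-\gamma$, and put
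$$a_J=\mathbb E_0\big[(f-\mathbb Ef)\mathbb I\{\mathcal L=J\}\mid X^+\big].$$
Under $\mathbb P_0$, the data $X^-$ are independent of $X^+$, the episodes and the second phase. So (8) gives
$$\operatorname{Cov}(f,g)=\mathbb E_0\Big[g\sum_{J\text{ a group}}a_J(N_J/\nu_J-1)\Big].$$

We have $|a_J|\le\prod_{j\in J}\mathbb P(j\in\mathcal L\mid X^+)$, which is a product of independent copies of $H_{1-\theta}$. The $N_J$ are independent of each other and of $X^+$. By (1) and (9),
$$\operatorname{Cov}(f,g)^2\le\sum_J\frac{\mathbb Ea_J^2}{\nu_J}\le\sum_{k=2}^Kd^{2k-2\varepsilon}(\mathbb EH_{1-\theta}^2)^k\le d^{2K\gamma-2\varepsilon+o(1)}=d^{-\varepsilon+o(1)}.\qquad\square$$

**Proof** (Proposition 3.2).

**Part 1: the covariance.** By exchangeability, $\Sigma/n=(1-\varrho)I_d+\varrho\mathbf 1\mathbf 1^{\mathsf T}$ for some $\varrho$. In epoch $q$, the moment $\mathbb E[X_{i1}X_{i2}]$ is the probability that $1$ and $2$ share a component of $G_q$.

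Planting multiplies the largest component size by at most $K$. Vertex $1$ is non-isolated with probability $O(d^{-\varepsilon})$. By (7) and Cauchy–Schwarz, the expected number of other vertices in its component tends to zero, uniformly in $q$. Hence $0\le d\varrho\to0$, and $\Sigma/n-I_d\to0$ in operator norm.

**Part 2: the Gaussian and bootstrap maxima.** Put $y=\lambda^2/4$ and $x=x_n/\sqrt n$. Then
$$x=z+\frac{y-\lambda^2/2+o(1)}z,\qquad d\bar\Phi(x)\to e^{\lambda^2/2-y}=e^{\lambda^2/4}.\tag{10}$$
Write $T_j/\sqrt n=\sqrt{1-\varrho}\,Z_j+\sqrt\varrho\,Z_0$, with i.i.d. standard normal $Z_j$. Then $\max_jT_j/\sqrt n=\max_{j\ge1}Z_j+o_{\mathbb P}(1/z)$, which gives the limit for $T$.

For $\hat T$, let $\hat r_{jk}=\hat\Sigma_{jk}/n$, and note that $\hat r_{jj}=1$. Hoeffding's inequality for the first phase gives
$$\max_{j\ne k}|\hat r_{jk}|\le n_2/n+O_{\mathbb P}\big(\sqrt{(\log d)/n}\big).$$
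This is at most $2\lambda^2/z^2$ with probability tending to one. Since $e^{-x^2/2}\le Cz/d$, the bound in (F6) is then at most $Cz^2d^{-2}\sum_{j<k}|\hat r_{jk}|$.

Proposition 3.1 and Lemma A.1 with $N=1$ give $\mathbb E|\hat r_{jk}|\le\varrho+Cn^{-c}$. The bound therefore tends to zero in probability.

**Part 3: the maximum of the martingale.** Define
$$\xi_j=z\Big(\frac{Y_j}{\sqrt{n_1}}-z\Big),\qquad\zeta_j=\frac{z(S_j-Y_j)}{\sqrt{n_1}}.$$
Then $S_j>x_n$ exactly when $\xi_j+\zeta_j>y$, and $j\in\mathcal L$ exactly when $\xi_j>-\mu$.

Each coordinate is a simple random walk. So $\xi_j$ and $\zeta_j$ are independent, and $\zeta_j$ converges in law to $\mathcal N(0,\lambda^2)$. By (F5), $d\,\mathbb P(\xi_1>u)\to e^{-u}$ for every fixed $u$. Consequently
$$d\,\mathbb P(\xi_1>-\mu,\ S_1>x_n)\to\int_{-\mu}^\infty e^{-u}\bar\Phi\Big(\frac{y-u}\lambda\Big)\,du.$$
By (F5) and (10), $d\,\mathbb P(S_1>x_n)\to e^{\lambda^2/2-y}$, which is the same integral taken over $\mathbb R$. Subtracting, the expected number of non-leaders that end above $x_n$ converges to the integral over $(-\infty,-\mu)$.

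The number of leaders converges in law to $\mathrm{Poi}(e^\mu)$. When $2\le|\mathcal L|\le K$, the leaders lie in one component in every epoch, so they share a single value $\zeta$. Conditioning on everything except the signs $\omega_i$ shows that $\zeta$ has the law of $\zeta_1$.

A leader can then end above $x_n$ only if $\max_j\xi_j>y/2$ or $\zeta>y/2$. In the limit these events have probabilities at most $e^{-\lambda^2/8}$ and $\bar\Phi(\lambda/8)$. A union bound completes the proof. $\square$

**Proof** (Theorem 2.1(ii) and the lower bound in Proposition 2.1). By Proposition 3.1, the construction belongs to $\mathcal M_{n,d}$ for large $n$. Choose $\lambda$ large, then $\mu$, and then $K$. This makes both $\exp(-e^{\lambda^2/4})$ and the upper bound in Proposition 3.2 arbitrarily small. A diagonal argument, in which the three parameters grow sufficiently slowly with $n$, gives the stated limits. $\square$
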